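\documentclass[12pt, a4paper]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage[round]{natbib}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\newtheorem{mythm}{Theorem}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Exact convergence rates of tilted kernel estimators of density derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The tilted kernel estimator is known to estimate the $s$-th derivative of an $r$-smooth density $f$ at the rate $n^{-(r-s)/(2r+1)}$, in probability, if its weights may depend on $f$ and the ratios $f^{(2j)}/f$ are bounded. We obtain this rate wherever $f>0$, with explicit data-driven weights and no condition on the ratios. We then find the exact minimax rate of tilted estimators over a full H\"older ball. It is $n^{-\gamma}$ pointwise and $(\log n/n)^{\gamma}$ in the supremum norm, where $\gamma=\min\{(r-s)/(2r+1),\,2/(s+3)\}$. The exponent $2/(s+3)$ cannot be exceeded even if the weights and the bandwidth are chosen with knowledge of $f$.
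\end{abstract}

\section{Tilted kernel estimators of derivatives}

\subsection{Setting and assumptions}

Let $X_1,\ldots,X_n$ be independent, with density $f$, law $P$ and distribution function $F$. Write $P_n$ and $F_n$ for the empirical versions. For a function $\Phi$, put $\Phi_h=h^{-1}\Phi(\cdot/h)$, and let $\Phi_h^{(i)}$ be the $i$-th derivative of $\Phi_h$. Following \citet{DH}, a \textit{tilted} kernel estimator is
\begin{equation}\label{tilt}
\hat f_n(x)=\sum_{i=1}^n p_iK_h(x-X_i),\qquad p_i\ge0,\quad \sum_{i=1}^np_i=1 .
\end{equation}
The weights $p_i$ and the bandwidth $h>0$ may depend on the sample, but not on $x$. If they may also depend on $f$, we speak of an \textit{oracle} tilted estimator. The estimator of $f^{(s)}$ is $\hat f_n^{(s)}$.

Fix real numbers $r,L>0$, and let $k$ be the largest integer strictly below $r$. The H\"older ball $\cF=\cF(r,L)$ consists of the densities on $\reals$ with
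\[
\max_{0\le i\le k}\|f^{(i)}\|_\infty\le L,\qquad |f^{(k)}(x)-f^{(k)}(y)|\le L|x-y|^{r-k}.
\]
Nothing is assumed about the zeros or the tails of $f$. The kernel $K\in C^{k+2}(\reals)$ is a fixed symmetric probability density, positive on $(-1,1)$ and zero elsewhere. For integers $0\le s\le k$ we use the risks
\[
R_s=\sup_{f\in\cF}\sup_{x}E|\hat f_n^{(s)}(x)-f^{(s)}(x)|,\qquad
\bar R_s=\sup_{f\in\cF}E\|\hat f_n^{(s)}-f^{(s)}\|_\infty ,
\]
and the exponent
\begin{equation}\label{gamma}
\gamma_s=\min\left\{\frac{r-s}{2r+1},\ \frac{2}{s+3}\right\}.
\end{equation}
A \textit{gap} is a connected component of $\reals\setminus\{X_1,\ldots,X_n\}$. We identify a function $g$ with the measure $g\,dx$, so that $g(I)=\int_Ig$.

\subsection{Selection of the weights}

Fix $W,U\in C_c^\infty(\reals)$ such that $W$ and $K*U$ both have integral one and vanishing moments of orders $1,\ldots,k$. For $U$ this is a triangular linear system in its moments, so it can be solved. We use three choices of weights, all computed from the data.

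\paragraph{Spacing weights.}
Given a continuous distribution function $G$, give the order statistic $X_{(i)}$ the weight
\begin{equation}\label{spacing}
G(X_{(i)})-G(X_{(i-1)}),
\end{equation}
where $G(X_{(0)})$ is read as $0$ and $G(X_{(n)})$ as $1$. We take
\begin{equation}\label{G}
h=n^{-1/(2r+1)},\qquad \tilde G=U_h*F_n,\qquad G(x)=\min\Big\{1,\sup_{y\le x}\tilde G(y)\Big\}.
\end{equation}

\paragraph{Locally fitted weights.}
Let $1\le s\le k$, $\eps=n^{-\gamma_s}$ and $h=(n\eps)^{-1/(s+1)}$. By (\ref{gamma}), $h\le n^{-1/(2r+1)}$. Let $\Lambda\ge1$ be the largest power of two for which $b=\Lambda h$ is at most $n^{-1/(2r+1)}$. Then
\begin{equation}\label{scales}
n\eps h^{s+1}=1,\qquad h^2\le\eps,\qquad b^{r-s}\le\eps,\qquad (nb^{2s+1})^{-1/2}\le C\eps .
\end{equation}
Take a smooth $\phi\ge0$ supported in $[-1,1]$, with $\phi\ge1/2$ on $[-1/2,1/2]$ and $\sum_{j\in\mathbb Z}\phi(\cdot-j)=1$. Put $\phi_j=\phi(\cdot/b-j)$ and $\check f=W_b*P_n$. For each $j$, choose $w_{1j},\ldots,w_{nj}$ to minimise
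\begin{equation}\label{local}
\Big\|K_h^{(s)}*\Big(\sum_iw_{ij}\delta_{X_i}-\phi_j\check f\Big)\Big\|_\infty
\end{equation}
subject to
\begin{equation}\label{feasible}
w_{ij}\ge0,\qquad w_{ij}=0\ \text{ if }|X_i-jb|>2b,\qquad \sum_iw_{ij}=\frac1n\sum_i\phi_j(X_i).
\end{equation}
This is a convex problem on a nonempty compact set, and we take the minimiser of least Euclidean norm. The weights $p_i=\sum_jw_{ij}$ sum to one. For $s=0$ we use the estimator built for $s=1$ if $r>1$, and equal weights with $h=n^{-1/(2r+1)}$ if $r\le1$.

\paragraph{Globally fitted weights.}
Let $0\le s\le k$, and let $\mathcal H$ be the set of powers of two in $[\log n/n,1]$. For $\beta\in\mathcal H$ put
\[
\check f_\beta=W_\beta*P_n,\qquad \Delta_\beta=C_1\{\log n/(n\beta^{2s+1})\}^{1/2},
\]
with $C_1$ a large constant. As in \citet{Lepskii}, let $\hat\beta$ be the largest $\beta\in\mathcal H$ such that $\|\check f^{(s)}_\beta-\check f^{(s)}_{\beta'}\|_\infty\le4\Delta_{\beta'}$ for all $\beta'\le\beta$ in $\mathcal H$. Choose $h\in\mathcal H$ and the weights in (\ref{tilt}) to minimise
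\begin{equation}\label{global}
\|\hat f_n^{(s)}-\check f_{\hat\beta}^{(s)}\|_\infty .
\end{equation}

\subsection{Convergence speed}

\citet{Stone80,Stone83} showed that every estimator of $f^{(s)}$, tilted or not, has
\begin{equation}\label{stone}
R_s\ge c\,n^{-(r-s)/(2r+1)},\qquad \bar R_s\ge c\,(\log n/n)^{(r-s)/(2r+1)}
\end{equation}
for large $n$. Signed kernels attain these rates, whereas (\ref{tilt}) with equal weights stops at $n^{-2/(2s+5)}$.

\citet{HT} used weights to reduce bias. \citet{DH} obtained density estimators of high order by tilting, choosing the weights by minimum distance to a pilot estimator; (\ref{local}) and (\ref{global}) are versions of their idea. See also \citet{BL} for projection of a pilot onto mixtures, \citet{DHM} for cross-validation, and \citet{Bor} for regression. With variable bandwidths in place of weights, \citet{GS} obtained nonnegative estimators of $f$ with optimal uniform rates for up to six derivatives, on regions where $f$ is bounded away from zero.

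The closest result is Theorem 2.1 of \citet{source}. It assumes that $r$ is even and that $f^{(2j)}$ and $f^{(2j)}/f$ are bounded for $2\le2j\le r$. It concludes that an oracle tilted estimator satisfies $\hat f_n^{(s)}(x)-f^{(s)}(x)=O_p(n^{-(r-s)/(2r+1)})$ for all $x$ and $s\le r$. Such a density is positive and lies in some $\cF(r,L)$. Theorem \ref{positive} below gives the same conclusion, in all moments, with data-driven weights, for every real $r>0$ and without the ratio conditions. It uses one more derivative of $K$.

Our main result concerns the whole ball $\cF$, for which we know of no earlier determination of the rate. Theorems \ref{upper}, \ref{uniform} and \ref{lower}, together with (\ref{stone}), show that for all $0\le s<r$,
\begin{equation}\label{main}
\inf R_s\asymp n^{-\gamma_s},\qquad \inf\bar R_s\asymp(\log n/n)^{\gamma_s},
\end{equation}
where the infima are over all tilted estimators. They have two further consequences.
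\begin{itemize}
\item Tilting attains the rates (\ref{stone}) over $\cF$ if and only if
\[
(s-1)\,r\le(s+1)(s+2).
\]
This always holds for $s=0,1$. It holds for every $s<r$ exactly when $r\le10$.
\item A single tilted estimator attains the pointwise rate in (\ref{stone}) over $\cF$ for all $s<r$ at once if and only if $r\le4$.
\end{itemize}

The exponent $2/(s+3)$ comes from the zeros of $f$. At a double zero, nonnegative weights cannot remove the bias $h^2$. At a zero of order $s$ or $s+1$, the sample can leave a gap of length $2h$ where $f^{(s)}$ is as large as $1/(nh^{s+1})$. The upper bounds show that there is no other loss.

The proofs use several classical devices. Weighting random nodes by their spacings, or by the trapezoidal rule, goes back to \citet{YKS}; for recent work on positive weights at random nodes see \citet{Hay} and \citet{NSU}. In the proof of Theorem \ref{upper}, Step 3 adapts the divided-difference proof of sublevel set estimates \citep{CCW}, and Step 5 uses a Calder\'on--Zygmund stopping rule.

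\section{Technical results}

Throughout, $n$ is large. Positive constants $c,C$ may depend on $r$, $L$, the fixed auxiliary functions and a moment order $q$, but not on $n$, $f$ or the location. A random variable $Z$ has \textit{bounded moments} if $E|Z|^q\le C$ for each $q\ge1$.

We first record some standard estimates. For $i\le k$ and $\beta\le1$, Taylor's formula gives
\begin{equation}\label{bias}
\|(W_\beta*f-f)^{(i)}\|_\infty\le C\beta^{r-i},\quad
\|(K_\beta*f-f)^{(i)}\|_\infty\le C(\beta^2+\beta^{r-i}).
\end{equation}
The first bound also holds for $K*U$. Let $\Phi$ be one of $W$, $U$, $K*U$, and let $i\le k+1$. If $n\beta\ge1/2$ and $I$ is an interval of length $2\beta$, then
\begin{equation}\label{moment}
E\sup_I|\Phi_\beta^{(i)}*(P_n-P)|^q\le C(n\beta^{2i+1})^{-q/2}.
\end{equation}
This follows from Rosenthal's inequality and $\sup_I|g|\le|I|^{-1}\int_I|g|+\int_I|g'|$.

Next, apply Bernstein's inequality to the intervals whose endpoints are quantiles of $F$ of orders $0,1/n,\ldots,1$. For any fixed $\ell$ this gives an event $\Omega_n$, of probability at least $1-n^{-\ell}$, on which every interval $I$ satisfies
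\[
|P_n(I)-P(I)|\le C\{P(I)\log n/n\}^{1/2}+C\log n/n .
\]
On $\Omega_n$ we therefore have $\|F_n-F\|_\infty=o(1)$ and, for all $\beta\ge\log n/n$,
\begin{equation}\label{event}
\max_{J\text{ gap}}P(J)\le\frac{C\log n}{n},\qquad
\|\Phi_\beta^{(i)}*(P_n-P)\|_\infty\le C\Big(\frac{\log n}{n\beta^{2i+1}}\Big)^{1/2},
\end{equation}
the last bound by integration by parts.

Finally, on each gap $J$ the distribution function of the weights (\ref{spacing}) differs from $G$ by at most $\int_JdG$. Integrating by parts, we see that these weights give, for $s\le k+1$,
\begin{equation}\label{parts}
|\hat f_n^{(s)}(x)-K_h^{(s)}*dG(x)|\le Ch^{-s-1}\max_J\int_JdG ,
\end{equation}
where the maximum is over the gaps meeting $[x-h,x+h]$.

\begin{mythm}\label{positive}
Use the weights and bandwidth (\ref{spacing})--(\ref{G}). For every $\kappa>0$, $q\ge1$ and integer $0\le s\le r$, there is a constant $C_\kappa$ such that
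\[
E|\hat f_n^{(s)}(x)-f^{(s)}(x)|^q\le C_\kappa\,n^{-q(r-s)/(2r+1)}
\]
for all $f\in\cF$ and all $x$ with $f(x)\ge\kappa$. If $s=r$, we assume that $f^{(r)}(x)$ exists.
\end{mythm}

\begin{proof}
There is $\delta=\delta(\kappa,r,L)>0$ such that $f\ge\kappa/2$ on $[x-4\delta,x+4\delta]$. On $\Omega_n$ we have $\|\tilde G-F\|_\infty+\|\tilde G'-f\|_\infty=o(1)$, uniformly in $f$. Hence $0<\tilde G'\le2f$ on that interval, and
\[
\sup_{y\le x-4\delta}\tilde G(y)<\tilde G(x-2\delta),\qquad \tilde G(x+2\delta)<1 .
\]
Thus $G=\tilde G$ on $[x-2\delta,x+2\delta]$. By (\ref{event}), each gap $J$ meeting $[x-h,x+h]$ lies in this smaller interval and has $\int_JdG\le2P(J)\le C\log n/n$. Now (\ref{parts}) gives
\[
|\hat f_n^{(s)}(x)-(K*U)_h^{(s)}*P_n(x)|\le Ch^{2r-s}\log n\le Ch^{r-s}\quad\text{on }\Omega_n .
\]
By (\ref{bias}) and (\ref{moment}), the error of $(K*U)_h^{(s)}*P_n(x)$ has $L^q$ norm at most $Ch^{r-s}$. For $s=r$ its bias is bounded because $f^{(r-1)}$ is Lipschitz. Off $\Omega_n$ we use $|\hat f_n^{(s)}|\le Ch^{-s-1}\le Cn$ and take $\ell=2q$.
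\end{proof}

\begin{mythm}\label{upper}
Let $0\le s<r$ and $q\ge1$. With the locally fitted weights,
\[
\sup_{f\in\cF}\sup_xE|\hat f_n^{(s)}(x)-f^{(s)}(x)|^q\le Cn^{-q\gamma_s}.
\]
If $r\le4$, the estimator built for the order $k$ satisfies this bound for all $0\le s\le k$.
\end{mythm}

\begin{proof}
For $r\le1$ this follows from (\ref{bias}) and Rosenthal's inequality. Let $r>1$ and $1\le s\le k$. We shall show that for each $j$ there are weights $w_{ij}^*$, depending on $f$ and satisfying (\ref{feasible}), such that
\begin{equation}\label{claim}
D_j=\eps^{-1}\Big\|K_h^{(s)}*\Big(\sum_iw^*_{ij}\delta_{X_i}-\phi_jf\Big)\Big\|_\infty
\quad\text{has bounded moments.}
\end{equation}

Assume this for the moment, and put $e_j=K_h*(\sum_iw_{ij}\delta_{X_i}-\phi_jf)$. Since the $w_{ij}$ minimise (\ref{local}),
\[
\|e_j^{(s)}\|_\infty\le\eps D_j+2\|\{\phi_j(\check f-f)\}^{(s)}\|_\infty .
\]
By Leibniz's rule, (\ref{bias}), (\ref{moment}) and (\ref{scales}), $\eps^{-1}\|e_j^{(s)}\|_\infty$ has bounded moments. The function $e_j$ is supported in $[(j-3)b,(j+3)b]$, so $\|e_j^{(t)}\|_\infty\le(6b)^{s-t}\|e_j^{(s)}\|_\infty$ for $t\le s$. Moreover
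\[
\hat f_n-f=\sum_je_j+(K_h*f-f),
\]
and at a given $x$ only seven fixed indices $j$ can contribute. Hence
\begin{equation}\label{allt}
\{E|\hat f_n^{(t)}(x)-f^{(t)}(x)|^q\}^{1/q}\le C(b^{s-t}\eps+h^2),\qquad 0\le t\le s .
\end{equation}
Taking $t=s$ gives the first assertion for $s\ge1$. If $s=1$, or if $s=k$ and $r\le4$, then $(s-1)r\le2(s+1)$. This implies $\gamma_s=(r-s)/(2r+1)$ and $h^2\le n^{-r/(2r+1)}$. The right side of (\ref{allt}) is then at most $Cn^{-(r-t)/(2r+1)}$, which gives the remaining assertions.

\medskip
To show (\ref{claim}), we rescale so that the bandwidth is one. Put
\[
Y_i=(X_i-jb)/h,\qquad N=\sum_i\delta_{Y_i},\qquad \rho(y)=nhf(jb+hy),
\]
and let $\varphi=\phi(\cdot/\Lambda)$ and $B=[-\Lambda,\Lambda)$. Each $Y_i$ has density $\rho/n$. Sample points and gaps now refer to the $Y_i$. For a signed measure $\nu$ write $\|\nu\|_*=\|K^{(s)}*\nu\|_\infty$, and note that $\|g\|_*\le\|g^{(s)}\|_\infty$ for $g\in C^s$. Since $n\eps h^{s+1}=1$, our task is to find a measure $\mu\ge0$ on the sample points in $[-2\Lambda,2\Lambda]$, of total mass
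\[
m=\sum_i\varphi(Y_i),
\]
such that $\|\mu-\varphi\rho\|_*$ has bounded moments. Steps 1--4 approximate $\varphi\rho$, and Steps 5--6 correct the mass.

We have $\rho^{(s)}(y)=f^{(s)}(jb+hy)/\eps$ and $b^{r-s}\le\eps$. So there is a polynomial $\pi$ of degree at most $k-s$ with
\begin{equation}\label{poly}
|\rho^{(s)}-\pi|\le C_0\quad\text{on }[-5\Lambda,5\Lambda].
\end{equation}
It follows that for intervals $J\subset I\subset[-5\Lambda,5\Lambda]$ and $0\le i\le s$,
\begin{equation}\label{markov}
\sup_I|\rho^{(i)}|\le C|I|^{-i}\Big(\frac{|I|}{|J|}\Big)^k\Big(\frac{\rho(J)}{|J|}+|I|^s\Big).
\end{equation}
Indeed, integrating (\ref{poly}) gives a polynomial $\Pi$ of degree at most $k$ with $|(\rho-\Pi)^{(i)}|\le C_0|I|^{s-i}$ on $I$. As $\rho\ge0$, the mean of $|\Pi|$ on $J$ is at most $\rho(J)/|J|+C_0|I|^s$. By equivalence of norms on polynomials, $\sup_I|\Pi^{(i)}|$ is at most $C|I|^{-i}(|I|/|J|)^k$ times this mean.

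Below, a \textit{dyadic interval} is an interval $[l2^v,(l+1)2^v)\subset B$, with $l,v$ integers and $1\le2^v\le\Lambda$. A \textit{cell} is a dyadic interval of length one. We write $3I$ and $5I$ for the closed concentric dilates of an interval $I$.

\medskip\noindent\textit{Step 1: moving mass to the sample.}
Let $g\ge0$ be integrable. Define a measure $Sg$ on the sample as follows. On each gap of length at most one, split the mass of $g$ between the two endpoints, preserving its centre of mass. Discard the mass on longer gaps. We claim that
\begin{equation}\label{split}
\|Sg-g\|_*\le CV(g),\qquad V(g)=\sup_J|J|\,g(J),
\end{equation}
where $J$ ranges over the open intervals of length at most one that contain no sample point.

To see this, integrate $K^{(s)}(y-\cdot)$ against $Sg-g$. By the error bound for linear interpolation, a short gap $J$ contributes at most $C|J|^2g(J)\le C|J|V(g)$. The short gaps meeting $(y-1,y+1)$ have total length at most four. At most three long gaps meet $(y-1,y+1)$, and each has $g$-mass at most $2V(g)$ there. This proves (\ref{split}).

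\medskip\noindent\textit{Step 2: removing the places where $\rho$ is small.}
Let $A\ge1$ be a constant, to be fixed in Step 3. Call a dyadic interval $I$ \textit{light} if $\sup_{3I}\rho\le A|I|^s$. Take smooth functions $0\le\theta_I\le1$, equal to one on $I$ and supported in $3I$, with $|\theta_I^{(i)}|\le C|I|^{-i}$ for $i\le s$. Put
\[
\chi=\prod_{I\text{ light}}(1-\theta_I),\qquad g=\chi\varphi\rho .
\]
Then
\begin{equation}\label{cut}
\|(\varphi\rho-g)^{(s)}\|_\infty\le C .
\end{equation}
Indeed, if $y$ lies in $3I$ for no light $I$, then $\chi=1$ near $y$. Otherwise let $I$ be a shortest light interval with $y\in3I$. At most four dyadic intervals $I'$ of each length have $y\in3I'$. So Leibniz's rule gives, for $i\le s$,
\[
|\chi^{(i)}(y)|\le C\Big(\sum_{I'\text{ light},\ y\in3I'}|I'|^{-1}\Big)^i\le C|I|^{-i}.
\]
Also $|\varphi^{(i)}|\le C|I|^{-i}$, and $|\rho^{(i)}(y)|\le CA|I|^{s-i}$ by (\ref{markov}) on $3I$. These three bounds give (\ref{cut}).

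\medskip\noindent\textit{Step 3: few of the remaining cells have small intensity.}
Call a cell $Q$ \textit{heavy} if it lies in no light interval. Then $u_Q=\sup_{3Q}\rho$ exceeds one, and $g$ vanishes off the heavy cells. We show that if $A$ is large enough, then
\begin{equation}\label{count}
\#\{Q\text{ heavy}:u_Q\le u\}\le Cu^{1/s},\qquad u\ge1 .
\end{equation}
Put $d=u^{1/s}$ and $M=(s+1)(2k+1)$, and suppose that there are more than $M\lceil d\rceil$ such cells. Among their midpoints we can choose $y_1<\cdots<y_M$, at least $d$ apart. At each of them $0\le\rho\le d^s$. Divide them into $2k+1$ consecutive groups of $s+1$ points. A divided difference of $\rho$ at $i+1$ of these points has modulus at most $2^id^{s-i}/i!$. Hence, for each $i\le s$, the convex hull of each group contains a point where
\begin{equation}\label{divided}
|\rho^{(i)}|\le2^id^{s-i}.
\end{equation}
By (\ref{poly}), the set $\{|\pi|\le2^s+C_0\}$ meets all $2k+1$ hulls. This set is a union of at most $k$ intervals. One of them meets three hulls, and so contains a whole hull $H$.

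We have $d\le|H|\le2\Lambda$. Since $\pi$ has degree at most $k$, we get $|\pi|\le C$ on $5H$, and hence $|\rho^{(s)}|\le C$ there. Integrating $s$ times from the points in (\ref{divided}) gives $\rho\le C|H|^s$ on $5H$. Take a dyadic interval $I$ that contains a point of this group and has $|H|/2\le|I|\le|H|$. Then $3I\subset5H$, so $\sup_{3I}\rho\le C'|I|^s$, with $C'$ independent of $A$. Fix $A\ge C'$. Then $I$ is light and contains a heavy cell, which is impossible. This proves (\ref{count}).

\medskip\noindent\textit{Step 4: $V(g)$ has bounded moments.}
Let $z\ge1$ and suppose that $V(g)>z$. Then some open interval $J$ without sample points has $|J|\le1$ and $|J|g(J)>z$. It meets a heavy cell $Q$, so $J\subset3Q$. As $g\le\rho$, we have $\rho(J)>z$ and $\rho(J)>1/|J|$. By (\ref{markov}) with $I=3Q$, it follows that $u_Q\le C\rho(J)^{k+2}$. Therefore
\[
\rho(J)\ge\tau_Q:=\max\{z,\ cu_Q^{1/(k+2)}\}.
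\]
Cut $3Q$ into consecutive intervals of $\rho$-mass $\tau_Q/2$, and a remainder of smaller mass. There are at most $6u_Q$ full pieces, and $J$ contains one of them up to a $\rho$-null set. A given piece is empty with probability at most $e^{-\tau_Q/2}$. Hence, by (\ref{count}),
\[
\Pr\{V(g)>z\}\le e^{-z/4}\sum_{Q\text{ heavy}}6u_Q\exp\big(-cu_Q^{1/(k+2)}/4\big)\le Ce^{-z/4}.
\]
The measure $\mu_1=Sg$ is carried by the sample points in $[-2\Lambda,2\Lambda]$. By (\ref{split}) and (\ref{cut}),
\[
Z_1=1+\|\mu_1-\varphi\rho\|_*
\]
has bounded moments.

\medskip\noindent\textit{Step 5: a measure with the required mass.}
Put $a=1+\rho(B)/\Lambda^{s+1}$. We construct a measure $\mu_2\ge0$ of mass $m$, on the sample points in $B$, such that
\begin{equation}\label{filler}
\|\mu_2\|_*\le6aT,\qquad\text{where $T$ has bounded moments.}
\end{equation}
Partition $B$ into the maximal dyadic intervals with $\rho(I)\ge|I|^{s+1}$ and the cells not covered by them. By maximality and the definition of $a$, every member $I$ of the partition has $\rho(I)\le2^{s+1}a|I|^{s+1}$. For each member we define a measure $\nu_I$ of mass $N(I)$ on the sample points in $I$. If $|I|=1$, take $\nu_I=N|_I$.

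If $|I|>1$, then $\rho(I)\ge|I|^{s+1}$, and (\ref{markov}) gives $|\rho'|\le C\rho(I)/|I|^2$ on $I$. So $I$ contains an interval $I'$ of length $c|I|$ on which $\rho\ge\rho(I)/(2|I|)\ge|I|^s/2$. Cut $I'$ into $6\lceil|I|^{1+s/2}\rceil$ equal pieces, and let $\mathcal E_I$ be the event that each piece contains a sample point. Using only $Y_2,\ldots,Y_n$, we get
\[
\Pr(\mathcal E_I^c\mid Y_1)\le C|I|^{1+s/2}\exp(-c|I|^{s/2}).
\]
Let $g_I$ be a smooth probability density on the middle third of $I'$, with $|g_I^{(i)}|\le C|I|^{-i-1}$ for $i\le s$. On $\mathcal E_I$, each gap meeting its support has both endpoints in $I'$ and has length at most $|I|^{-s/2}$. So $Sg_I$ is a probability measure on $I$, and $\|Sg_I\|_*\le C|I|^{-s-1}$ by (\ref{split}). Take $\nu_I=N(I)Sg_I$ on $\mathcal E_I$, and $\nu_I=N|_I$ otherwise.

In both cases $T_I=\|\nu_I\|_*/a$ satisfies
\[
T_I\le Ca^{-1}N(I)\big(|I|^{-s-1}+\mathbf 1_{\mathcal E_I^c}\big),
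\]
with the indicator omitted when $|I|=1$. For every $q$ we have
\[
E\{N(I)^q\mid Y_1\}\le C\{1+\rho(I)\}^q\le C(a|I|^{s+1})^q .
\]
The Cauchy--Schwarz inequality therefore gives $E(T_I^q\mid Y_1)\le C$ for every $q$.

If $N(B)=0$, then $m=0$, and we take $\mu_2=0$ and $T=0$. Otherwise let $I(y)$ be the member of the partition containing $y$, and let $T$ be the lower median of the numbers $T_{I(Y_i)}$, $Y_i\in B$. The measure $\nu=\sum_{I:\,T_I\le T}\nu_I$ has mass at least $N(B)/2\ge m/2$. An open interval of length two meets at most three members of the partition, so $\|\nu\|_*\le3aT$. Let $\mu_2$ be the multiple of $\nu$ with mass $m$. Then $\|\mu_2\|_*\le6aT$.

It remains to bound $T$. We have $T^q\le2N(B)^{-1}\sum_{Y_i\in B}T_{I(Y_i)}^q$. Let $\xi$ be binomial with parameters $n-1$ and $\rho(B)/n$. By symmetry, and by the Cauchy--Schwarz inequality conditionally on $Y_1$,
\[
ET^q\le2n\,E\big\{T_{I(Y_1)}^q/N(B);\ Y_1\in B\big\}\le C\rho(B)\{E(1+\xi)^{-2}\}^{1/2}\le C .
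\]
The last step uses $E(1+\xi)^{-2}\le2E\{(\xi+1)(\xi+2)\}^{-1}\le2\rho(B)^{-2}$. This proves (\ref{filler}).

\medskip\noindent\textit{Step 6: correcting the mass.}
Let $m_0=\int\varphi\rho$, and let $m_1$ be the mass of $\mu_1$. The function $K*(\mu_1-\varphi\rho)$ is supported in $[-3\Lambda,3\Lambda]$ and has integral $m_1-m_0$. Hence $|m_1-m_0|\le C\Lambda^{s+1}Z_1$. The variable $m-m_0$ is a sum of independent centred terms bounded by one. Its variance is at most $\rho(B)\le2Lnb$, and $nb\le C\Lambda^{2(s+1)}$ by (\ref{scales}). So
\[
Z_2=1+\Lambda^{-s-1}(|m-m_0|+|m_1-m_0|)
\]
has bounded moments.

By (\ref{markov}) with $I=B$ and $J=[-\Lambda/2,\Lambda/2]$, we have $\rho(B)\le C(m_0+\Lambda^{s+1})$ and $\|(\varphi\rho)^{(s)}\|_\infty\le Ca$. Thus
\[
a\le C(m\Lambda^{-s-1}+Z_2),\qquad \|\mu_1\|_*\le CaZ_1 .
\]
Put $\lambda=|m-m_1|/\max(m,m_1)$, with $0/0=0$. Since $\lambda\le1$ and $\lambda m\le|m-m_1|$, we get $\lambda a\le CZ_2$. Define
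\[
\mu=\begin{cases}(1-\lambda)\mu_1,& m_1\ge m,\\ \mu_1+\lambda\mu_2,& m_1<m.\end{cases}
\]
This measure is nonnegative, has mass $m$, and satisfies
\[
\|\mu-\varphi\rho\|_*\le Z_1+\lambda(\|\mu_1\|_*+\|\mu_2\|_*)\le Z_1+CZ_2(Z_1+T).
\]
The right side has bounded moments, which proves (\ref{claim}).
\end{proof}

\begin{mythm}\label{uniform}
Let $0\le s<r$. With the globally fitted weights and $C_1$ large enough,
\[
\bar R_s\le C(\log n/n)^{\gamma_s}.
\]
The estimator requires only upper bounds for $r$ and $L$.
\end{mythm}

\begin{proof}
Functions $K$ and $W$ chosen for one value of $r$ serve for all smaller values. Take $\ell=s+2$, and take $C_1$ at least as large as the constant in the second bound of (\ref{event}). That constant depends on $f$ only through $\|f\|_\infty\le L$.

Put $\delta=\log n/n$ and work on $\Omega_n$. By (\ref{bias}) and (\ref{event}), there is $\beta^*\in\mathcal H$ of order $\delta^{1/(2r+1)}$ such that $\|\check f_\beta^{(s)}-f^{(s)}\|_\infty\le2\Delta_\beta$ for all $\beta\le\beta^*$ in $\mathcal H$. Hence $\hat\beta\ge\beta^*$, and
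\[
\|\check f_{\hat\beta}^{(s)}-f^{(s)}\|_\infty\le6\Delta_{\beta^*}\le C\delta^{(r-s)/(2r+1)} .
\]
Compare the minimiser of (\ref{global}) with the weights (\ref{spacing}) for $G=F$ and a bandwidth $h_0\in\mathcal H$. By (\ref{parts}), (\ref{event}) and (\ref{bias}),
\[
\|\hat f_n^{(s)}-f^{(s)}\|_\infty\le12\Delta_{\beta^*}+C(\delta h_0^{-s-1}+h_0^2+h_0^{r-s}).
\]
For $h_0$ of order $\delta^{(1-\gamma_s)/(s+1)}$, every term is $O(\delta^{\gamma_s})$. Off $\Omega_n$ the error is at most $Cn^{s+1}$, which contributes $O(1/n)$ to the risk.
\end{proof}

\begin{mythm}\label{lower}
Let $0\le s<r$. Every oracle tilted estimator satisfies
\[
R_s\ge c\,n^{-2/(s+3)},\qquad \bar R_s\ge c\,(\log n/n)^{2/(s+3)}.
\]
If $r>4$ and a sequence of oracle tilted estimators has $R_4\to0$, then $n^{2/5}R_0\to\infty$. In particular it does not attain the rate $n^{-r/(2r+1)}$ for $f$ itself.
\end{mythm}

\begin{proof}
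A dilation by $\lambda\ge1$ maps $\cF(r,\lambda L)$ into $\cF(r,L)$. It preserves the form (\ref{tilt}) and changes the errors by constant factors. So we may take $L$ as large as we wish.

Fix a smooth density $f_0$ supported in $[-2,2]$, with $f_0(x)\le x^2$ everywhere and equality on $[-1,1]$. We use densities
\[
f=\alpha f_0+g,\qquad \alpha=1-\int g\ \ge\ 1/2,
\]
where $0\le g\le1$ is smooth and supported in $[3,\infty)$. Then $f(x)\le\alpha x^2$ everywhere, with equality on $[-1,1]$, and the sample lies in $[-2,\infty)$ almost surely.

We first show that large bandwidths fail. For each $t\le k$ and $0<\eta\le1$, there is a nonrandom probability measure $\omega$ such that, whatever the weights,
\begin{equation}\label{large}
\int|\hat f_n^{(t)}-f^{(t)}|\,d\omega\ge c\eta^2\qquad\text{whenever }h\ge\eta .
\end{equation}
Since $|\hat f_n^{(t)}|\le Ch^{-t-1}$, there is a constant $\bar h\ge2$ such that
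\begin{equation}\label{huge}
\int_{-2}^2|\hat f_n^{(t)}-f^{(t)}|\ge c\qquad\text{for }h\ge\bar h .
\end{equation}
For $h\le\bar h$, put
\[
v(y)=\frac{\hat f_n(hy)}{\alpha h^2},\qquad \psi(y)=\frac{f(hy)}{\alpha h^2},\qquad D=\int_{-3}^3|v-\psi| .
\]
Then $\psi(y)\le y^2$, with equality for $|y|\le1/\bar h$. Also $v=K*\nu$ for a measure $\nu\ge0$, and $\nu([-2,2])\le\int_{-3}^3v\le18+D$. The set $\{K''\ge1/36\}$ is a compact subset of $(-1,1)$, so $K''\le\frac1{36}\mathbf 1_{[-1,1]}+C_2K$ for some $C_2$. Consequently
\[
v''\le(18+D)/36+C_2v\qquad\text{on }[-1,1].
\]
Fix $0<\tau\le1/\bar h$ with $C_2\tau^2\le1/2$, and integrate this inequality against $K_\tau$. Since $\int\psi K_\tau''=2$ and $\int\psi K_\tau\le\tau^2$, we obtain
\[
2-\|K_\tau''\|_\infty D\le1+D/36+C_2\|K_\tau\|_\infty D .
\]
Thus $D\ge c$, that is,
\begin{equation}\label{zero}
\int_{-3h}^{3h}|\hat f_n-f|\ge ch^3\qquad\text{for }h\le\bar h .
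\end{equation}
For $t=0$, (\ref{large}) follows from (\ref{huge}) and (\ref{zero}) if we give $\omega$ the density $\eta/\{2(\eta+|x|)^2\}$. For $t\ge1$, note that $\hat f_n-f$ vanishes on $(-\infty,-3\bar h]$ when $h\le\bar h$. So (\ref{zero}) gives
\[
ch^2\le\sup_{|x|\le3\bar h}|\hat f_n(x)-f(x)|\le C\int_{-3\bar h}^{3\bar h}|\hat f_n^{(t)}-f^{(t)}| ,
\]
and we take $\omega$ uniform on $[-3\bar h,3\bar h]$. This proves (\ref{large}).

We now choose $g$ so that small bandwidths fail as well. Let $\sigma$ be the even member of $\{s,s+1\}$. Let $\zeta\ge0$ be smooth, supported in $[-1,1]$ and equal to $x^\sigma$ on $[-1/2,1/2]$. For a sequence $\eta\to0$ with $n\eta^{\sigma+1}\to\infty$, take
\[
g(x)=\zeta(x-4)/(n\eta^{\sigma+1}).
\]
For large $n$ we have $f\in\cF$, and
\[
f^{(s)}(4+\eta)=\frac{\sigma!}{n\eta^{s+1}},\qquad P([4,4+2\eta])\le\frac{2^{\sigma+1}}n .
\]
With probability at least $c$, the interval $[4,4+2\eta]$ contains no observation. On this event, either $h<\eta$ and $\hat f_n^{(s)}(4+\eta)=0$, or (\ref{large}) applies. Taking expectations gives, for every $t\le k$,
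\begin{equation}\label{trade}
\eta^{-2}R_t+n\eta^{s+1}R_s\ge c .
\end{equation}
The choice $t=s$ and $\eta=n^{-1/(s+3)}$ proves the bound on $R_s$.

If $r>4$ and $R_4\to0$, choose $a_n\to\infty$ with $a_nR_4\to0$ and $a_n/n\to0$. Apply (\ref{trade}) with $t=0$, $s=4$ and $\eta=(a_n/n)^{1/5}$. This gives $R_0\ge c(a_n/n)^{2/5}$, so $n^{2/5}R_0\to\infty$. The last assertion follows because $r/(2r+1)>2/5$.

For the bound on $\bar R_s$, take $\eta=(c_1\log n/n)^{1/(s+3)}$, $M=\lfloor\eta^{-1/2}\rfloor$ and
\[
g(x)=\eta^{s+2-\sigma}\sum_{l=1}^M\zeta(x-4l).
\]
Then $\int g\le CM\eta\to0$, $f\in\cF$ for large $n$, and $f^{(s)}(4l+\eta)=\sigma!\,\eta^2$ for each $l$. The intervals $[4l,4l+2\eta]$ have a common probability $p_0\le2^{\sigma+1}c_1\log n/n$. Let $Z$ count those that contain no observation. For $c_1$ small, $EZ=M(1-p_0)^n\to\infty$. Since $(1-2p_0)^n\le(1-p_0)^{2n}$, we have $\operatorname{Var}Z\le EZ$, and so $\Pr(Z\ge1)\to1$. On this event, either $h<\eta$ and $\hat f_n^{(s)}$ vanishes at some point $4l+\eta$, or (\ref{large}) applies with $t=s$. In both cases $\|\hat f_n^{(s)}-f^{(s)}\|_\infty\ge c\eta^2$.
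\end{proof}

\end{document}
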